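# Aggregating estimators for all $\mathbb L_p$-losses at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregation of $N$ arbitrary estimators in Gaussian white noise of small level $\varepsilon$, when the signal and the estimators are bounded by a known constant. We construct one aggregate that is not told the loss and satisfies oracle inequalities in every $\mathbb L_p$, $1\le p<\infty$. The leading constant can be taken arbitrarily close to the norm of the centering operator on $\mathbb L_p$, and no estimator admits a constant below this norm. For $2\le N\le e^{1/\varepsilon}$ the same aggregate attains the optimal remainder of model selection aggregation for every $p$. It also attains the optimal remainder of convex aggregation, up to constants if $N\ge1/\varepsilon$ and $p\ne4$, and up to logarithms otherwise. For $N\ge1/\varepsilon$ these rates have a threshold at $p=4$, below which convex aggregation costs no more than in $\mathbb L_2$. The construction also covers any countable list of seminorms dominated by the $\mathbb L_2$-norm, with leading constant 2.

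*Key words and phrases.* Convex aggregation, lower bound, optimal rates of aggregation, oracle inequalities, unknown loss function, white noise model.

## 1. Introduction

This paper asks whether estimators can be aggregated without knowing how the error will be measured.

We observe

$$
Y(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathcal D=[0,1]^d, \tag{1}
$$

where $W$ is a standard Wiener process and $\varepsilon\in(0,1)$ is known. Throughout, $f$ belongs to $\mathcal B=\{g:\|g\|_\infty\le1\}$. Estimators $f_1,\dots,f_N\in\mathcal B$ have been computed from other data and are treated as fixed. Two benchmark families are standard:

(i) in *model selection (MS) aggregation*, $\mathcal F_{\rm MS}=\{f_1,\dots,f_N\}$;

(ii) in *convex aggregation*, $\mathcal F_{\rm C}=\{\sum_i\lambda_if_i:\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$.

For either family $\mathcal F$ one seeks an estimator $\hat f$ satisfying

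$$
\mathcal R_p[\hat f;f]:=\mathbb E_f\|\hat f-f\|_p\le C\inf_{F\in\mathcal F}\|F-f\|_p+r,\qquad f\in\mathcal B. \tag{2}
$$

For $p=2$ one can take $C=1$, and the smallest order of $r$ is known; see Juditsky and Nemirovski (2000), Nemirovski (2000), Tsybakov (2003) and Bunea, Tsybakov and Wegkamp (2007).

Goldenshluger (2009) treated general $p$ by comparing linear functionals of the data with those of the candidates. His method extends that of Devroye and Lugosi (2001); see also Juditsky and Nemirovski (2021). It gives $C=3$. The remainder is of order $\varepsilon\sqrt{\ln(N/\varepsilon)}$ in problem (i) and $\varepsilon\sqrt{N\ln(1/\varepsilon)}$ in problem (ii), multiplied for $p>2$ by a factor that depends on the family. He also showed that for $p>2$ a selection rule may have to pay $(\varepsilon^2\ln N)^{1/p}$.

That scheme applies to many losses, but it returns a different estimator for each. No selection rule can avoid this. Take $f=0$, let $f_1$ be the indicator of a set of small measure $h$, and let $f_2\equiv h^{3/4}$. Every $\lambda f_1+(1-\lambda)f_2$, $0\le\lambda\le1$, is worse than the better candidate by a factor of at least $h^{-1/4}/2$, either in $\mathbb L_1$ or in $\mathbb L_2$.

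We show that the conflict between losses disappears once the aggregate may leave the family. One estimator has all the following properties.

- For any prescribed list of candidates, each paired with its own seminorm dominated by $\|\cdot\|_2$, it competes with the $k$th candidate in the $k$th seminorm. The constant is 2 and the remainder is $O(\varepsilon\sqrt{\ln(ek)})$.
- It satisfies (2) for all $p\in[1,\infty)$ and all $C>C_p$, where $C_p$ is the norm of the centering operator on $\mathbb L_p$. No $C<C_p$ is compatible with a vanishing remainder.
- For $N\le e^{1/\varepsilon}$ its MS remainder has the optimal order. For $1/\varepsilon\le N\le e^{1/\varepsilon}$ its convex remainder is of order
$$
\{\varepsilon^2\ln(eN\varepsilon)\}^{1/4}\quad(1\le p<4),\qquad \{\varepsilon^2\ln N\,\ln(1/\varepsilon)\}^{1/p}\quad(4<p<\infty),
$$
and both orders are optimal.

Thus the deterioration that begins at $p=2$ for model selection is postponed to $p=4$ for large convex hulls. To our knowledge, neither these rates of convex aggregation for $p\neq 2$ nor the existence of such an aggregate was known. For convex aggregation with $p=4$ or $N<1/\varepsilon$, our bounds leave a logarithmic gap. We make no claim of polynomial running time.

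Several ingredients come from earlier work. The closest is on density estimation in total variation. There Bousquet, Kane and Moran (2019) obtained the factor 2 by finding a density that is no farther than the truth from any candidate; see also Bousquet et al. (2021). Chan et al. (2014) showed that 2 cannot be lowered. Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) treat hypothesis selection by multiplicative weights, and the former play the weights against a best response.

Our scheme uses this mechanism. It is also related to defensive forecasting [Vovk, Takemura and Shafer (2005)], and it has a second-order correction as in Cesa-Bianchi, Mansour and Stoltz (2007) and Wintenberger (2017). Omniprediction [Gopalan et al. (2022)] also serves many losses at once, but those losses compare a prediction with a noisy response rather than with $f$.

For convex hulls we use Maurey's sampling argument [Pisier (1981)], with a sample size that depends on the level of the error, as in Haviv and Regev (2016). One lower bound uses subspaces over $\mathbb F_2$, as do Błasiok et al. (2019) for restricted isometries.

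Section 2 describes the procedure and Section 3 states the main results. Section 4 treats rearrangement invariant norms and regression with unknown design. All proofs are in Section 5.

## 2. Aggregation scheme

### 2.1. Construction

A *criterion* is a convex, continuously differentiable functional $\Phi$ on $\mathbb L_2(\mathcal D)$ with $\|\nabla\Phi(g)\|_2\le1/4$ for $g\in\mathcal B$. Fix countably many criteria $\Phi_\alpha$, at least one of them strongly convex, and weights $\pi_\alpha>0$ with $\sum_\alpha\pi_\alpha\le1$.

We first split the observation. Let $T=\lfloor\varepsilon^{-2}\rfloor$ and $\sigma=\varepsilon\sqrt T\le1$. Generate independent standard Wiener processes $W_1,\dots,W_T$ with average $\bar W$, and put $Y_s=Y+\sigma(W_s-\bar W)$. A covariance computation shows that $Y_1,\dots,Y_T$ are independent observations of the form (1) with noise level $\sigma$.

Set $w_{\alpha0}=\pi_\alpha$. For $s=1,\dots,T$ define

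$$
g_s=\arg\min_{g\in\mathcal B}\sum_\alpha w_{\alpha,s-1}[\Phi_\alpha(g)-\Phi_\alpha(0)],\qquad \psi_{\alpha s}=\nabla\Phi_\alpha(g_s), \tag{3}
$$

$$
w_{\alpha s}=w_{\alpha,s-1}\exp\Big\{\int\psi_{\alpha s}g_s\,dt-\int\psi_{\alpha s}\,Y_s(dt)-5\|\psi_{\alpha s}\|_2^2\Big\}. \tag{4}
$$

The aggregate is

$$
\hat f=\frac1T\sum_{s=1}^Tg_s .
$$

The weights remain summable almost surely (Section 5.1). By strong convexity, the minimizer in (3) exists, is unique, and is continuous as a function of the weights in $\ell_1$. Hence $\hat f$ is measurable. One may integrate out the auxiliary processes; by Jensen's inequality this preserves all the risk bounds below.

The functions $\psi_{\alpha s}$ play the part of Goldenshluger's probe functions. Here they are attached to the current estimate $g_s$ and evaluated on a fresh observation. The upper bounds rest on a single probabilistic fact.

**Proposition 1.** *For every $f\in\mathcal B$ there is a random variable $\zeta\ge0$ with $\mathbb P_f(\zeta>x)\le e^{-x}$ such that, almost surely, for all $\alpha$,*

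$$
\frac1T\sum_{s=1}^T\langle\psi_{\alpha s},g_s-f\rangle\le\frac8T\sum_{s=1}^T\|\psi_{\alpha s}\|_2^2+4\varepsilon^2\Big(\ln\frac1{\pi_\alpha}+\zeta\Big). \tag{5}
$$

From now on $\zeta$ denotes this variable. Note that $\mathbb E_f\zeta\le1$.

### 2.2. The set of criteria

The input consists of two finite or infinite lists. The first is a nonempty list of functions $G_1,G_2,\ldots\in\mathcal B$. The second, which may be empty, is a list of convex 1-Lipschitz functionals $V_1,V_2,\dots$ on $\mathbb L_2$. We use three kinds of criteria.

**(A)** For each $k$, take $\beta_kV_k^\varepsilon$ with weight $1/(5k^2)$, where

$$
\beta_k=\min\{\tfrac14,\varepsilon\sqrt{\ln(ek)}\},\qquad V_k^\varepsilon(g)=\min_h\Big\{V_k(h)+\frac{\|g-h\|_2^2}{2\varepsilon}\Big\}.
$$

The Moreau envelope $V_k^\varepsilon$ is convex, continuously differentiable and 1-Lipschitz, and $V_k-\varepsilon/2\le V_k^\varepsilon\le V_k$.

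**(B)** For each $k$, take $\|g-G_k\|_2^2/32$ with weight $1/(5k^2)$.

**(C)** Let $\theta\in\{1/8,1/9,\dots\}$, and let $a=2(1+\theta)^{-j}$ for an integer $j\ge1$ such that $a\ge\varepsilon$. Define the ramp

$$
\phi_{\theta,a}(u)=\operatorname{sign}(u)\min\Big\{1,\frac{(|u|-a)_+}{\theta a}\Big\},
$$

and let $\rho_{\theta,a}$ be its primitive vanishing at 0. For each $(k,\theta,a)$, take the criterion

$$
\theta a\int\rho_{\theta,a}(g-G_k)\,dt\quad\text{with weight}\quad\frac{\theta^3(a+\varepsilon/a)}{5k^2}.
$$

Its gradient is $\theta a\,\phi_{\theta,a}(g-G_k)$, which is bounded by $1/4$.

For fixed $\theta$ we have $\sum_a(a+\varepsilon/a)\le3/\theta+1$. It follows that each of the three groups has total weight less than $1/3$. In what follows, $\hat f$ is the aggregate built from all these criteria. No exponent $p$ enters the construction.

## 3. Main results

### 3.1. Oracle inequalities for a list of losses

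**Theorem 1.** *For every $f\in\mathcal B$, almost surely, for all $k$,*

$$
V_k(\hat f)\le V_k(f)+17\varepsilon\sqrt{\ln(ek)}+4\varepsilon\zeta .
$$

For instance, $V_k$ may be the distance to a closed convex set. Then $\hat f$ nearly satisfies every listed constraint that $f$ satisfies, however large the sets are. Taking $V_k(g)=\|g-h_k\|_{(k)}$ and using the triangle inequality gives the following.

**Corollary 1.** *Let $h_1,h_2,\ldots\in\mathbb L_2$, and let $\|\cdot\|_{(k)}\le\|\cdot\|_2$ be seminorms. With the above choice of $V_k$, for every $f\in\mathcal B$, almost surely, for all $k$,*

$$
\|\hat f-f\|_{(k)}\le2\|h_k-f\|_{(k)}+17\varepsilon\sqrt{\ln(ek)}+4\varepsilon\zeta .
$$

Thus $N$ estimators and $M$ such losses cost $O(\varepsilon\sqrt{\ln(eNM)})$ in total. The losses may include local norms on subcubes and negative Sobolev norms.

### 3.2. Oracle inequalities for all $\mathbb L_p$-losses

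Define

$$
C_p=\sup_X\frac{(\mathbb E|X-\mathbb EX|^p)^{1/p}}{(\mathbb E|X|^p)^{1/p}},
$$

where $X$ ranges over nonzero real random variables with finite $p$th moment. One has $C_1=2$, $C_2=1$ and $1\le C_p\le2^{|2/p-1|}$. Franchetti (1990) computed the exact value, which we do not need.

Let $\|h\|_{\exp}=\inf\{r>0:\int e^{h^2/r^2}dt\le2\}$, and note that $\|h\|_2\le\|h\|_{\exp}$. We measure the complexity of $F\in\mathcal B$ by how early it is approximated in the list:

$$
H_F(r)=1+\ln\min\{k:\|F-G_k\|_{\exp}\le r\},\qquad\min\varnothing=\infty .
$$

For $\delta\in[\varepsilon,1]$ put $R_2(F,\delta)=\delta+\varepsilon\sqrt{H_F(\delta)}$ and, for $p\ne2$,

$$
R_p(F,\delta)=\bigg\{\delta^p+\varepsilon^2\int_\delta^1x^{p-3}H_F\Big(\frac{x}{\sqrt{\ln(ex/\delta)}}\Big)\,dx\bigg\}^{1/p}.
$$

**Theorem 2.** *Let $f\in\mathcal B$. Almost surely, for all $p\in[1,\infty)$, $\eta>0$, $F\in\mathcal B$ and $\delta\in[\varepsilon,1]$,*

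$$
\|\hat f-f\|_p\le(C_p+\eta)\|F-f\|_p+c(p,\eta)(1+\zeta)R_p(F,\delta). \tag{6}
$$

*The constant depends only on $p$ and $\eta$. For $p=2$ one may take $\eta=0$.*

**Remark 1.** Suppose that $\mathcal F\subset\mathcal B$ has $r$-nets for $\|\cdot\|_{\exp}$, contained in $\mathcal B$, with log-cardinality $O(r^{-\gamma})$, where $\gamma>0$. List the nets of radii $1,1/2,1/4,\dots$ consecutively and take $\delta=\varepsilon^{2/(2+\gamma)}$. Then (6) gives the remainder $O(\varepsilon^{2/(2+\gamma)})$ for every $p<2+\gamma$. Finite families behave as $\gamma=0$ and large convex hulls as $\gamma=2$. This accounts for the thresholds 2 and 4.

### 3.3. Rates of aggregation

Given $f_1,\dots,f_N\in\mathcal B$, let $(G_k)$ list all averages of $m$ elements of $\{0,f_1,\dots,f_N\}$, with repetitions allowed, in the order $m=1,2,\dots$. Below, $\varepsilon_0>0$ is a sufficiently small absolute constant, and we assume that

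$$
\varepsilon\le\varepsilon_0,\qquad2\le N\le e^{1/\varepsilon}. \tag{7}
$$

Put $r_p^{\rm MS}=(\varepsilon^2\ln N)^{1/\max(p,2)}$, and define $r_p^{\rm C}$ by the following table.

| | $1\le p\le2$ | $2<p<4$ | $4\le p<\infty$ |
|---|---|---|---|
| $N<1/\varepsilon$ | $\varepsilon\sqrt N$ | $N^{-1/2}(N\varepsilon)^{2/p}$ | $\varepsilon^{2/p}$ |
| $N\ge1/\varepsilon$ | $\{\varepsilon^2\ln(eN\varepsilon)\}^{1/4}$ | $\{\varepsilon^2\ln(eN\varepsilon)\}^{1/4}$ | $\{\varepsilon^2\ln N\ln(1/\varepsilon)\}^{1/p}$ |

**Theorem 3.** *Assume (7). For all $f\in\mathcal B$, $p\in[1,\infty)$ and $\eta>0$, the aggregate built from this list satisfies*

$$
\begin{aligned}
\mathcal R_p[\hat f;f]&\le(C_p+\eta)\min_{F\in\mathcal F_{\rm MS}}\|F-f\|_p+c(p,\eta)\,r_p^{\rm MS},\\
\mathcal R_p[\hat f;f]&\le(C_p+\eta)\min_{F\in\mathcal F_{\rm C}}\|F-f\|_p+c(p,\eta)\,L\,r_p^{\rm C},
\end{aligned}
$$

*where*

$$
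L=\begin{cases}1,&N\ge1/\varepsilon,\ p\ne4,\\ \ln^{1/4}(1/\varepsilon),&N\ge1/\varepsilon,\ p=4,\\ \ln^2(1/\varepsilon),&N<1/\varepsilon.\end{cases}
$$

*For $p=2$ one may take $\eta=0$.*

### 3.4. Lower bounds

The next two results apply to all estimators, including randomized ones and those designed for one value of $p$.

**Theorem 4.** *Assume (7), and let $p\in[1,\infty)$ and $\ast\in\{{\rm MS},{\rm C}\}$. There are $f_1,\dots,f_N\in\mathcal B$ such that*

$$
\inf_{\tilde f}\sup_{f\in\mathcal F_\ast}\mathcal R_p[\tilde f;f]\ge c(p)\,r_p^\ast,\qquad c(p)>0 .
$$

The infimum in (2) vanishes when $f\in\mathcal F_\ast$. So Theorem 4 bounds the remainder from below, whatever the leading constant is. The case $p=2$ is classical [Tsybakov (2003)], and the MS rate for $p>2$ is the one exhibited by Goldenshluger (2009).

**Theorem 5.** *Let $p\in[1,\infty)$ and $0<C<C_p$. There are constant functions $f_1,f_2\in\mathcal B$ and a number $r_0>0$ such that, for every $\varepsilon\in(0,1)$,*

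$$
\inf_{\tilde f}\sup_{f\in\mathcal B}\Big\{\mathcal R_p[\tilde f;f]-C\min_{i=1,2}\|f_i-f\|_p\Big\}\ge r_0 .
$$

The same conclusion follows for convex aggregation, since enlarging the family decreases the minimum.

## 4. Extensions

### 4.1. Rearrangement invariant losses

Let $h^*$ be the nonincreasing rearrangement of $|h|$ on $(0,1)$. A rearrangement invariant norm is *fully symmetric* if $\|g\|\le\|h\|$ whenever $\int_0^tg^*\le\int_0^th^*$ for all $t$. Lebesgue, Orlicz, Lorentz and Marcinkiewicz norms are examples. Define

$$
\xi(t)=\min\Big\{1,\ \varepsilon\sqrt{t^{-1}\ln\big(eN\ln(e/t)\big)}\Big\},\qquad0<t\le1 .
$$

**Corollary 2.** *Fix $\eta\in(0,1)$ and $f_1,\dots,f_N\in\mathcal B$. The list $(V_k)$ can be chosen so that for every $f\in\mathcal B$, almost surely, for all fully symmetric norms,*

$$
\|\hat f-f\|\le(2+\eta)\min_i\|f_i-f\|+c(\eta)(1+\zeta)\|\xi\| .
$$

The remainders for all these losses are therefore norms of one fixed function.

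### 4.2. Regression with unknown design

Let $(X_s,y_s)$, $s=1,\dots,n$, be independent and identically distributed, with $n\geq2$ and $|y_s|\le1$. Let $f(x)=\mathbb E(y_s\mid X_s=x)$. The law $P$ of $X_s$ is arbitrary and unknown.

Take $T=n$ and $\varepsilon=n^{-1/2}$, and use only criteria (B) and (C). These are integral functionals, so (3) is solved separately at each point $x$ by a convex minimization over $[-1,1]$. This step does not involve $P$. Replace (4) by

$$
w_{\alpha s}=w_{\alpha,s-1}\big\{1+\psi_{\alpha s}(X_s)[g_s(X_s)-y_s]\big\}.
$$

**Theorem 6.** *For this estimator, Proposition 1 and Theorems 2 and 3 hold with all norms and inner products taken with respect to $P$.*

## 5. Proofs

### 5.1. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Write $\mu_{\alpha s}=\langle\psi_{\alpha s},g_s-f\rangle$ and $v_{\alpha s}=\|\psi_{\alpha s}\|_2^2$. Both are determined by $Y_1,\dots,Y_{s-1}$. The exponent in (4) equals $\mu_{\alpha s}-Z_{\alpha s}-5v_{\alpha s}$, where, given the past, $Z_{\alpha s}$ is centered normal with variance $\sigma^2v_{\alpha s}\le v_{\alpha s}$.

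Since $\|g_s-f\|_2\le2$, we have $\mu_{\alpha s}^2\le4v_{\alpha s}\le1/4$. The inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, gives

$$
\mathbb E_f(w_{\alpha s}\mid Y_1,\dots,Y_{s-1})\le w_{\alpha,s-1}e^{\mu_{\alpha s}-4v_{\alpha s}}\le w_{\alpha,s-1}(1+\mu_{\alpha s}).
$$

Differentiate the objective in (3) at $g_s$ in the direction $f-g_s$. This can be done term by term because the gradients are uniformly bounded on $\mathcal B$. Since $f\in\mathcal B$, minimality of $g_s$ yields

$$
\sum_\alpha w_{\alpha,s-1}\mu_{\alpha s}\le0 .
$$

By induction, $\mathbb E_f\sum_\alpha w_{\alpha s}\le1$ for every $s$. In particular, the weights are summable almost surely.

Next put $w'_\alpha=\pi_\alpha\exp\sum_s(Z_{\alpha s}-v_{\alpha s}/2)$. Successive conditioning gives $\mathbb E_fw'_\alpha\le\pi_\alpha$. Therefore

$$
U:=\sum_\alpha\pi_\alpha\exp\Big\{\frac12\sum_s\Big(\mu_{\alpha s}-\frac{11}2v_{\alpha s}\Big)\Big\}=\sum_\alpha\sqrt{w_{\alpha T}w'_\alpha}\le\frac12\sum_\alpha(w_{\alpha T}+w'_\alpha)
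$$

has expectation at most 1. Let $\zeta=\max(0,\ln U)$. Markov's inequality gives the tail bound. Each term of $U$ is at most $e^\zeta$, and $1/T\le2\varepsilon^2$. This proves (5). $\square$

*Proof of Theorem 1.* If $\varepsilon\sqrt{\ln(ek)}\ge1/4$, the claim follows from $\|\hat f-f\|_2\le2$. Otherwise apply (5) to the $k$th criterion in (A). By convexity, the left side of (5) is at least $\beta_k[V_k^\varepsilon(\hat f)-V_k^\varepsilon(f)]$. The right side is at most $8\beta_k^2+4\varepsilon^2\{2\ln(ek)+\zeta\}$. Divide by $\beta_k=\varepsilon\sqrt{\ln(ek)}$ and use $V_k-\varepsilon/2\le V_k^\varepsilon\le V_k$. $\square$

### 5.2. Proof of Theorem 2

For $p>1$ write $q=p/(p-1)$ and $\jmath(u)=|u|^{p-1}\operatorname{sign}u$. The constant $C_p$ enters through the following lemma.

**Lemma 1.** *Let $1<p<\infty$, let $u,z\in\mathbb L_p$ with $u\ne0$, and put $\tau=\langle\jmath(u),z\rangle/\|u\|_p^{p-1}$. Then*

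$$
\|u-z\|_p\le C_p\|z\|_p+(\|u\|_p-\tau)_+ .
$$

*Proof.* Let $u_0=u/\|u\|_p$. Under the probability density $|u_0|^p$, the variable $z/u_0$ has mean $\tau$. Apply the definition of $C_p$ on $\{u_0\ne0\}$, and use $C_p\ge1$ on the complement. This gives $\|\tau u_0-z\|_p\le C_p\|z\|_p$.

If $\|u\|_p\ge\tau$, the triangle inequality finishes the proof. Otherwise $u$ lies on the segment from $0$ to $\tau u_0$. Convexity then gives $\|u-z\|_p\le\max\{\|z\|_p,\|\tau u_0-z\|_p\}\le C_p\|z\|_p$. $\square$

*Proof of Theorem 2.* We work on the event where (5) holds for all criteria. Let $\nu$ be the uniform probability measure on $\{1,\dots,T\}\times\mathcal D$, and put $g(s,t)=g_s(t)$. Functions on $\mathcal D$ are regarded as constant in $s$. Norms and inner products in this proof refer to $\nu$. By Jensen's inequality $\|\hat f-f\|_p\le\|g-f\|_p$, so it suffices to bound the latter. We may assume that $R:=R_p(F,\delta)$ is finite.

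**Step 1: the case $p=2$.** For criterion (B), inequality (5) reads

$$
2\langle g-G_k,g-f\rangle-\|g-G_k\|_2^2\le128\varepsilon^2\{\ln(5k^2)+\zeta\}.
$$

The left side equals $\|g-f\|_2^2-\|G_k-f\|_2^2$. Choosing the first $k$ with $\|G_k-F\|_{\exp}\le\delta$ proves (6) with $\eta=0$.

**Step 2: one approximation for each level.** Let $p\ne2$. Fix $\theta$ as in (C); it will be chosen at the end in terms of $p$ and $\eta$. Constants denoted by $\kappa$ depend only on $p$. Constants denoted by $c$ may also depend on $\theta$. Both may change from line to line.

Put

$$
a_j=2(1+\theta)^{-j},\qquad x_j=\frac{\theta a_j}{\sqrt{p+1}},\qquad r(x)=\frac{x}{\sqrt{\ln(ex/\delta)}} .
$$

The function $r$ increases on $[\delta,\infty)$. If $x_1<2\delta$, then (6) follows from $\|g-f\|_p\le2\le c\delta$. Otherwise let $J$ be the last index with $x_J\ge2\delta$. Then

$$
\varepsilon\le a_J\le c\delta,\qquad[x_{J+1},x_1]\subset[\delta,1].
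$$

For $1\le j\le J$, let $G^{(j)}$ be the first listed function with $\|G^{(j)}-F\|_{\exp}\le r(x_j)$. Set $d_j=G^{(j)}-F$ and $A_j=\{|d_j|>\theta a_j\}$. Markov's inequality gives

$$
\nu(A_j)\le2\exp\{-\theta^2a_j^2/r(x_j)^2\}\le2(\delta/x_j)^{p+1}. \tag{8}
$$

Write $\phi_j=\phi_{\theta,a_j}$, and let $e^{-\ell_j}$ be the weight of the criterion in (C) associated with $G^{(j)}$, $\theta$ and $a_j$. By (5),

$$
\langle\phi_j(g-G^{(j)}),g-f\rangle\le8\theta a_j\,\nu\{|g-G^{(j)}|>a_j\}+\frac{4\varepsilon^2(\ell_j+\zeta)}{\theta a_j}. \tag{9}
$$

We claim that

$$
\varepsilon^2\sum_{j=1}^Ja_j^{p-2}(\ell_j+\zeta)\le c(1+\zeta)R^p. \tag{10}
$$

Indeed,

$$
\ell_j\le c+2H_F(r(x_j))+\min\{\ln(1/a_j),\ln(a_j/\varepsilon)\}.
$$

Since $H_F$ is nonincreasing,

$$
a_j^{p-2}H_F(r(x_j))\le c\int_{x_{j+1}}^{x_j}x^{p-3}H_F(r(x))\,dx .
$$

Together with $H_F\ge1$, this handles everything except the minimum. If $p>2$, the minimum contributes at most $\varepsilon^2\sum_ja_j^{p-2}|\ln a_j|\le c\varepsilon^2$, which is absorbed by the term $j=1$. If $p<2$, it contributes at most

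$$
\varepsilon^p\sum_{j\le J}(a_j/\varepsilon)^{p-2}\ln(a_j/\varepsilon)\le c\varepsilon^p\le c\delta^p .
$$

This proves (10).

**Step 3: the case $p=1$.** Let $G=G^{(J)}$. Pointwise,

$$
\phi_J(g-G)(g-f)\ge|g-G|-2a_J-|f-G| .
$$

Hence (9) and (10) give $\|g-G\|_1\le\|f-G\|_1+c(1+\zeta)R$. Also $\|G-F\|_1\le r(x_J)\le c\delta$. The triangle inequality now gives (6), since $C_1=2$.

**Step 4: assembling the levels.** Let $p>1$. Put $u=g-F$ and $z=f-F$, so that $g-f=u-z$ and $|u|\le2=a_0$. Define

$$
b_j=a_{j-1}^{p-1}-a_j^{p-1}\quad(j<J),\qquad b_J=a_{J-1}^{p-1},\qquad\psi=\sum_{j=1}^Jb_j\phi_j(u-d_j).
$$

Then $b_j\ge0$ and $\sum_{j\ge i}b_j=a_{i-1}^{p-1}$. In particular, pointwise,

$$
\sum_{j:\,(1-\theta)a_j<|u|}b_j\le\Big(\frac{1+\theta}{1-\theta}|u|\Big)^{p-1}. \tag{11}
$$

We show that $\psi$ is close to $\jmath(u)$. Let $\psi_0$ be defined like $\psi$, with $d_j$ replaced by $d_j\mathbf 1_{A_j^c}$. Each term of $\psi_0$ is zero or has the sign of $u$. The $j$th term vanishes when $|u|\le(1-\theta)a_j$, and it has modulus $b_j$ when $|u|\ge(1+2\theta)a_j$.

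Thus (11) bounds $|\psi_0|$ from above. If $|u|\ge(1+2\theta)a_J$, let $i\ge1$ be the first index with $|u|\ge(1+2\theta)a_i$. Then

$$
|\psi_0|\ge a_{i-1}^{p-1}\ge\{|u|/(1+2\theta)\}^{p-1}.
$$

In all cases, therefore,

$$
|\psi_0-\jmath(u)|\le\kappa\theta|u|^{p-1}+(2a_J)^{p-1}.
$$

By (8) and the identity $(p+1)/q=p-1+1/q$,

$$
\|\psi-\psi_0\|_q\le2\sum_jb_j\nu(A_j)^{1/q}\le c\delta^{p-1}\sum_{j\le J}(\delta/x_j)^{1/q}\le c\delta^{p-1}.
$$

Consequently,

$$
\|\psi-\jmath(u)\|_q\le\kappa\theta\|u\|_p^{p-1}+c\delta^{p-1}. \tag{12}
$$

The set $\{|u-d_j|>a_j\}$ is contained in $\{|u|>(1-\theta)a_j\}\cup A_j$. So (11) and (8) also give

$$
\sum_jb_ja_j\,\nu\{|u-d_j|>a_j\}\le\kappa\|u\|_p^p+c\delta^p .
$$

Multiply (9) by $b_j$, sum over $j$, and use (10). We obtain

$$
\langle\psi,u-z\rangle\le\kappa\theta\|u\|_p^p+c(1+\zeta)R^p. \tag{13}
$$

**Step 5: conclusion.** Let $c_1=c_1(p,\theta)$ be large. If $\|u\|_p\le c_1(1+\zeta)R$, then (6) follows from the triangle inequality.

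Otherwise, since $R\ge\delta$, the last terms of (12) and (13) are at most $\theta\|u\|_p^{p-1}$ and $\theta\|u\|_p^p$, respectively. With $\tau$ as in Lemma 1, Hölder's inequality gives

$$
\|u\|_p-\tau=\frac{\langle\jmath(u),u-z\rangle}{\|u\|_p^{p-1}}\le\kappa\theta(\|u\|_p+\|z\|_p).
$$

Choose $\theta$ so that $3\kappa\theta\le\min(1,\eta)$ for this $\kappa$. Since $\tau\le\|z\|_p$, we first get $\|u\|_p\le2\|z\|_p$, and then $\|u\|_p-\tau\le\eta\|z\|_p$. Lemma 1 yields $\|g-f\|_p\le(C_p+\eta)\|F-f\|_p$. $\square$

### 5.3. Proof of Theorem 3

We take expectations in (6), so only $R_p(F,\delta)$ has to be bounded.

If $F\in\mathcal F_{\rm MS}$, then $H_F\le1+\ln(N+1)$. Take $\delta=\varepsilon\sqrt{\ln(eN)}$. Then $R_p\le c\delta$ for $p\le2$, and $R_p^p\le c\delta^2$ for $p>2$.

Now let $F=\sum_i\lambda_if_i\in\mathcal F_{\rm C}$. Draw $m$ independent functions, each equal to $f_i$ with probability $\lambda_i$ and to $0$ with the remaining probability. Let $G$ be their average. Hoeffding's inequality gives $\mathbb P\{|G(t)-F(t)|>x\}\le2e^{-mx^2/2}$, whence

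$$
\mathbb E\int\exp\{m(G-F)^2/6\}\,dt\le1+\int_0^\infty2e^{-3y}e^y\,dy=2 .
$$

So some realization satisfies $\|G-F\|_{\exp}\le\sqrt{6/m}$. Its position in the list is at most $\sum_{i\le m}\binom{N+i}{i}\le\binom{N+m+1}{m}$. Taking $m=\lceil6/r^2\rceil$, we obtain

$$
H_F(r)\le c\min\{r^{-2}\ln(e+Nr^2),\ N\ln(e/r)\},\qquad0<r\le1. \tag{14}
$$

*The case $N\ge1/\varepsilon$, $p<4$.* Take $\delta=\{\varepsilon^2\ln(eN\varepsilon)\}^{1/4}$, which lies in $[\varepsilon,1]$ by (7). For $x\ge\delta$,

$$
\ln(e+Nx^2)\le c\ln(eN\varepsilon)\ln(ex/\delta).
$$

Hence $R_2\le c\delta$ and, for $p\ne2$,

$$
R_p^p\le\delta^p+c\delta^4\int_\delta^\infty x^{p-5}\ln^2(ex/\delta)\,dx\le c\delta^p .
$$

*The case $N\ge1/\varepsilon$, $p\ge4$.* Take $\delta=\varepsilon$. Then

$$
R_p^p\le\varepsilon^p+c\varepsilon^2\ln N\ln(1/\varepsilon)\int_\varepsilon^1x^{p-5}dx .
$$

The integral is bounded for $p>4$ and equals $\ln(1/\varepsilon)$ for $p=4$.

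*The case $N<1/\varepsilon$.* Take $\delta=\varepsilon\sqrt N$. By (14), $R_2\le c\delta\sqrt{\ln(1/\varepsilon)}$ and, for $p\ne2$,

$$
R_p^p\le\delta^p+c\varepsilon^2\ln^2(1/\varepsilon)\int_\delta^1x^{p-3}\min(N,x^{-2})\,dx .
$$

The integral is $O(N\delta^{p-2})$ for $p<2$, $O(N^{2-p/2})$ for $2<p<4$, $O(\ln(1/\varepsilon))$ for $p=4$, and $O(1)$ for $p>4$. In every case $\delta\le r_p^{\rm C}$, and the result follows. $\square$

### 5.4. Proof of Theorem 4

We use a form of Assouad's lemma, and a construction of large cubes inside convex hulls.

**Lemma 2.** *Let $B_1,\dots,B_k\subset\mathcal D$ be disjoint sets of measure $h$, and let $a>0$ satisfy $a^2h\le\varepsilon^2$. The minimax $\mathbb L_p$-risk over the functions $a\sum_i\omega_i\mathbf 1_{B_i}$, $\omega\in\{\pm1\}^k$, is at least $0.3\,a(kh)^{1/p}$.*

*Proof.* Changing one sign shifts the observation by at most two standard deviations. The overlap of the two laws is therefore at least $\mathbb P\{|\mathcal N(0,1)|>1\}>0.3$. Also $\int_{B_i}(|\tilde f-a|+|\tilde f+a|)\ge2ah$. Under the uniform prior on signs we thus have $\mathbb E\int_{B_i}|\tilde f-f|\ge0.3\,ah$. Sum over $i$ and apply Hölder's inequality on $\bigcup_iB_i$. $\square$

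**Lemma 3.** *There is an absolute integer $c_0$ such that, for all integers $m,l\ge1$, the convex hull of some set of at most $c_0m2^l$ vectors in $\{\pm1\}^{ml}$ contains the cube $(4\sqrt m)^{-1}[-1,1]^{ml}$.*

*Proof.* We start from a standard embedding [Schechtman (1981)]. Draw $M=c_0m$ independent uniform vectors $e_i\in\{\pm1\}^m$, and put $S(y)=M^{-1}\sum_i|\langle e_i,y\rangle|$. For a Euclidean unit vector $y$, the summands are uniformly sub-Gaussian, with mean in $[2^{-1/2},1]$ by Khintchine's inequality. Thus $S(y)\in[1/2,5/4]$ with probability at least $1-2e^{-cM}$.

For large $c_0$, some realization satisfies this on a $1/8$-net of the sphere with at most $17^m$ points. Since $S$ is a seminorm, on the whole sphere we get $S\le10/7$, and then $S\ge1/2-10/56>1/4$.

Consider the $m\times l$ sign matrices $e_i\omega^{\mathsf T}$, $\omega\in\{\pm1\}^l$. For a matrix $y$ with columns $y_1,\dots,y_l$,

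$$
\max_{i,\omega}\langle e_i\omega^{\mathsf T},y\rangle=\max_i\sum_j|\langle e_i,y_j\rangle|\ge\sum_jS(y_j)\ge\frac1{4\sqrt m}\sum_j|y_j|_1 .
$$

The right side is the support function of the cube. $\square$

*Proof of Theorem 4.* A family with fewer than $N$ members is completed by arbitrary elements of $\mathcal B$.

**Step 1: MS aggregation.** Let $k=\lfloor\log_2N\rfloor$, so that $k\varepsilon^2\le1$ by (7). Use the $2^k$ functions of Lemma 2 as the family. Take $(a,h)=(\varepsilon\sqrt k,1/k)$ if $p\le2$, and $(a,h)=(1,\varepsilon^2)$ if $p>2$. This gives $c\,r_p^{\rm MS}$.

Since $\mathcal F_{\rm MS}\subset\mathcal F_{\rm C}$, this also settles convex aggregation with $N<1/\varepsilon$ when $p\ge4$ or $N<2c_0$.

**Step 2: convex aggregation with $p<4$.** Identify the sign vectors of Lemma 3 with functions that are constant on each of $k=ml$ disjoint sets of measure $h$ and vanish elsewhere. Lemma 2 applies to their convex hull provided that

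$$
c_0m2^l\le N,\qquad a\le(4\sqrt m)^{-1},\qquad a^2h\le\varepsilon^2,\qquad mlh\le1 .
$$

If $2c_0\le N<1/\varepsilon$, take $l=1$ and $m=\lfloor N/(2c_0)\rfloor$. For $p\le2$ use $(a,h)=(\varepsilon\sqrt m/4,1/m)$. For $p>2$ use $(a,h)=((4\sqrt m)^{-1},\varepsilon^2m)$. In both cases $a(kh)^{1/p}\ge c\,r_p^{\rm C}$.

If $N\ge1/\varepsilon$, take

$$
l=\lfloor\log_2(2N\varepsilon)\rfloor,\qquad m=\Big\lfloor\frac1{2c_0\varepsilon\sqrt l}\Big\rfloor,\qquad h=\frac1{ml},\qquad a=\min\Big\{\frac1{4\sqrt m},\varepsilon\sqrt{ml}\Big\}.
$$

Condition (7) ensures $m\ge1$, and the four requirements hold. The lower bound is $0.3\,a\ge c(\varepsilon^2l)^{1/4}\ge c\,r_p^{\rm C}$.

**Step 3: convex aggregation with $p\ge4$ and $N\ge1/\varepsilon$.** Put

$$
D=\lfloor\log_2N\rfloor,\qquad l=\lfloor\tfrac12\log_2(1/\varepsilon)\rfloor,\qquad M=2^{l(D-l)},\qquad h=\tfrac14\varepsilon^2\ln M .
$$

Then $2l\le D$, so $h\ge c\varepsilon^2\ln N\ln(1/\varepsilon)$. By (7), $M\ge4$ and $2^lh\le l\sqrt\varepsilon/4\le1$.

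Divide a set of measure $2^lh$ into $2^D$ equal cells indexed by $\mathbb F_2^D$. Take as candidates the $2^D$ characters of this group, extended by zero to $\mathcal D$. The indicator of a linear subspace is the average of the characters that are trivial on it. Hence it belongs to $\mathcal F_{\rm C}$.

The graphs of the linear maps $\mathbb F_2^{D-l}\to\mathbb F_2^l$ give $M$ distinct subspaces, each occupying measure $h$. Any two share at most half of their points. Their indicators are therefore $h^{1/p}$-separated in $\mathbb L_p$, and the Kullback–Leibler divergences between the corresponding laws are at most $h/\varepsilon^2=\frac14\ln M$.

By Fano's inequality, every test between these $M$ hypotheses has average error probability at least $1-(\frac14\ln M+\ln2)/\ln M\ge1/4$. So the minimax risk is at least $h^{1/p}/8$. $\square$

### 5.5. Proof of Theorem 5

By density and scaling, there is a finitely valued random variable $X$ with $|X|\le1/2$ such that, with $b=\mathbb EX$ and $X^\circ=X-b$,

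$$
r_0:=\|X^\circ\|_p-C\|X\|_p>0 .
$$

Take $f_1\equiv b$ and $f_2\equiv-b$. Partition $\mathcal D$ into $M$ cells $B_i$ of equal measure. Let $X_i^\circ$ be independent copies of $X^\circ$, and let $\omega$ be an independent uniform sign. Define

$$
f=\omega\sum_iX_i^\circ\mathbf 1_{B_i},\qquad\psi=\frac{|f|^{p-1}\operatorname{sign}f}{\|X^\circ\|_p^{p-1}},
$$

with $\psi=\operatorname{sign}f$ when $p=1$. Then $f\in\mathcal B$ and

$$
\mathbb E\min_i\|f_i-f\|_p\le\mathbb E\|f+\omega b\|_p\le\|X\|_p,\qquad\mathbb E\langle\psi,f\rangle=\|X^\circ\|_p .
$$

Fix $\varepsilon$ and let $M\to\infty$. Put $v=(\varepsilon^2M)^{-1}$, so that eventually $v\le1$. Condition on $(\omega,X_i^\circ)$ for one index $i$. The likelihood ratio of the conditional law of $Y$ with respect to pure noise has second moment

$$
e^{v(X_i^\circ)^2}\big(\mathbb Ee^{vX_1^\circ X_2^\circ}\big)^{M-1}\le e^v(1+v^2)^M\to1,
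$$

because $X_1^\circ X_2^\circ$ is centered and bounded by 1. These conditional laws therefore converge to the law of pure noise in total variation, uniformly in $i$ and in the conditioning values.

We may assume that $\tilde f\in\mathcal B$, since truncation reduces the loss. The value of $\psi$ on $B_i$ is a bounded, centered function of $(\omega,X_i^\circ)$. The average of $\tilde f$ over $B_i$ is a statistic bounded by 1. Hence $\mathbb E\langle\psi,\tilde f\rangle\to0$, uniformly over estimators.

Moreover, $\mathbb E(\|\psi\|_q-1)_+\to0$. This follows from the law of large numbers for $p>1$ and is trivial for $p=1$, $q=\infty$. By Hölder's inequality and $\|\tilde f-f\|_p\le2$,

$$
\mathbb E\|\tilde f-f\|_p\ge\mathbb E\langle\psi,f-\tilde f\rangle-2\,\mathbb E(\|\psi\|_q-1)_+=\|X^\circ\|_p-o(1).
$$

The supremum in the theorem is at least its average under this prior, hence at least $r_0-o(1)$. $\square$

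### 5.6. Proofs of Corollary 2 and Theorem 6

*Proof of Corollary 2.* Put $t_j=(1+\eta/2)^{1-j}$ for $j\ge1$. The norms $h\mapsto t_j^{-1/2}\int_0^{t_j}h^*$ are dominated by $\|\cdot\|_2$. Apply Corollary 1, placing the pair formed by $f_i$ and the $j$th norm at position $(j-1)N+i$.

Let $t_{j+1}<t\le t_j$. Then $j\le c(\eta)\ln(e/t)$, and $\int_0^{t_j}h^*\le(1+\eta/2)\int_0^th^*$ for every $h$. Using also $|\hat f-f|\le2$, we obtain, for all $i$ and $t$,

$$
\int_0^t(\hat f-f)^*\le(2+\eta)\int_0^t(f_i-f)^*+c(\eta)(1+\zeta)\,t\xi(t).
$$

Since $\xi$ is nonincreasing, $t\xi(t)\le\int_0^t\xi$. Full symmetry bounds $\|\hat f-f\|$ by the norm of the nonincreasing function $(2+\eta)(f_i-f)^*+c(\eta)(1+\zeta)\xi$. The triangle inequality finishes the proof. $\square$

*Proof of Theorem 6.* Define $\mu_{\alpha s}$ and $v_{\alpha s}$ as in Section 5.1, now in $\mathbb L_2(P)$. Put $\Delta_{\alpha s}=\psi_{\alpha s}(X_s)[g_s(X_s)-y_s]$. Then $|\Delta_{\alpha s}|\le1/2$. Given the past, $\Delta_{\alpha s}$ has mean $\mu_{\alpha s}$ and second moment at most $4v_{\alpha s}$.

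Pointwise minimality of $g_s$ gives $\sum_\alpha w_{\alpha,s-1}\Delta_{\alpha s}\le0$, so $\sum_\alpha w_{\alpha n}\le1$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the variables

$$
w'_\alpha=\pi_\alpha\prod_{s=1}^n\frac{\exp(\mu_{\alpha s}-8v_{\alpha s})}{1+\Delta_{\alpha s}}
$$

satisfy $\mathbb Ew'_\alpha\le\pi_\alpha$. Therefore

$$
U=\sum_\alpha\sqrt{w_{\alpha n}w'_\alpha}=\sum_\alpha\pi_\alpha\exp\Big\{\frac12\sum_s(\mu_{\alpha s}-8v_{\alpha s})\Big\}
$$

has expectation at most 1, and (5) follows as before. Sections 5.2 and 5.3 use only (5) for criteria (B) and (C), and the fact that the underlying measure is a probability. They apply unchanged. $\square$
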